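# Optimal Dispatch for Inflated CUSUM Monitoring: Load Thresholds and Deliberate Neglect

Claude

*Autonomous unpublished manuscript*

## Abstract

Route-wise anomaly detectors keep a CUSUM statistic at each location, add a constant to it whenever the location is unobserved, and raise an alarm on the sum of the largest statistics. This inflation is meant to encourage exploration, but it also lets the dispatcher move the alarm statistic by choosing where not to look. We ask what the best dispatcher can achieve with this detector, for independent Gaussian measurements on any connected graph. Inflation acts as a queueing load. At false-alarm run length $\alpha$, the optimal delay has order $\log\alpha$, $\sqrt\alpha$ or $\alpha$ as the load is below, equal to or above one. Below one, we find the exact leading constant and a collision-free policy that attains it for all anomalies simultaneously. The policy deliberately neglects healthy locations so that their inflation carries evidence that the CUSUM discards. Over an explicit range of shifts, this makes a mistuned detector first-order optimal among all stopping rules. Greedy sampling has the best false-alarm exponent, but its delay can exceed the optimum by an arbitrarily large factor.

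## 1 Introduction

Xia, Zhang and Liu [1] monitor $K$ locations with $N$ unmanned aerial vehicles (UAVs). Their detector, inherited from top-$r$ adaptive sampling (TRAS) [2], uses CUSUM statistics tuned to a smallest shift $\mu_{\min}$ and inflates every unobserved statistic by $C^U$. They pose the problem of minimizing delay over dispatch policies and thresholds under a false-alarm constraint, and approach it by reinforcement learning with a proxy reward.

We ask for the value of that optimization problem. The usual information bound does not determine it, because the detector is fixed and routing affects it in two further ways. First, inflation accumulates unless UAVs remove it, which causes false alarms. Second, a dispatcher that already has strong evidence can let healthy locations inflate and so bring the alarm forward. Since the CUSUM undercounts the evidence in any shift larger than $\mu_{\min}$, the second effect can be useful.

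The paper makes three contributions. (i) We determine the longest attainable in-control run length, including its exact exponential rate. (ii) We determine the optimal delay and attain it with a policy, DRAINPUSH, that knows neither the affected set nor the shifts. (iii) We compute the first-order performance of TRAS when it sums as many statistics as it has sensors, show that it misses the optimum, and derive a rule for choosing $C^U$.

## 2 Related Work

Table 1 compares the available theory.

**Table 1:** Scope of theoretical results. ✓: covered, △: partly covered, ×: not covered.

| Line of work | Inflated statistic | Several sensors | Mobility | Matching delay bounds |
|---|---|---|---|---|
| TRAS [2] | ✓ | ✓ | × | × |
| Learned dispatch [1] | ✓ | ✓ | ✓ | × |
| Shiryaev-type sampling [3, 4] | × | △ | × | △ |
| Optimal sampling control [5, 6] | × | △ | × | ✓ |
| This paper | ✓ | ✓ | ✓ | ✓ |

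The closest works [1, 2] establish coverage and focusing properties. The delay bound in [1] is stated in terms of the threshold and the policy's visit frequencies, and does not relate the threshold to false alarms. Zhang and Mei [3] describe the choice of the inflation constant as open. They, and recently Doss and Zhu [4], analyze other statistics instead. The optimality results in [5, 6] design the stopping rule together with the sampling rule, and Cooper and Meyn [7] study mismatched CUSUM without sampling control. To our knowledge, neither the false-alarm exponent nor the optimal delay of the inflated detector was known, even without mobility constraints.

Several of our tools come from elsewhere. Lyapunov analysis of queue-overflow exponents is developed in [8]. Our potential uses Moreau–Nesterov smoothing [9], and its gradient vanishes at empty queues, as in [10]. Estimating the alternative and then sampling for it goes back to Chernoff [11]. The information lower bound follows Lai [12].

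## 3 Problem Formulation

**Environment and detector.** Write $a=\mu_{\min}>0$, $I_0=a^2/2$ and $C=C^U>0$. At time $t$ the fleet occupies an $N$-set $S_t\subset[K]$ and observes $x_t^k$ for $k\in S_t$. With $z_t^k=\mathbb 1\{k\in S_t\}$ and $w_0^{k,\pm}=0$, the detector of [1] is

$$\xi_t^{k,\pm}=z_t^k(\pm a x_t^k-I_0)+(1-z_t^k)C,\qquad w_t^{k,\pm}=(w_{t-1}^{k,\pm}+\xi_t^{k,\pm})_+,\qquad w_t^k=\max_\pm w_t^{k,\pm}.$$

Let $Q=\{q\in[0,1]^K:\sum_kq_k\le N\}$. Then $\operatorname{top}(y)=\max_{q\in Q}q\cdot y$ is the sum of the $N$ largest positive parts of $y$. A *top set* of $y$ indexes $N$ largest coordinates. The alarm time is $T=\inf\{t\ge1:\Lambda_t\ge H\}$, where $\Lambda_t=\operatorname{top}(w_t)$.

**Assumptions.** **(A1)** The mobility graph is connected and $1\le N\le K/2$. Each UAV stays or moves to a neighbor, and no two share a location. **(A2)** Measurements are independent over time and locations. They are $\mathcal N(0,1)$ before time $\tau$ and $\mathcal N(\mu_k,1)$ from $\tau$ on. The set $\mathcal B=\{k:\mu_k\ne0\}$ is nonempty, and $|\mu_k|\ge a$ on $\mathcal B$. **(A3)** A policy $\pi$ may use $H$, all past observations and independent randomization.

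**Objective.** Let $\mathrm{ARL}_0=\mathbb E_\infty T$, the mean alarm time when no change occurs. Since $\tau$ is unknown, we use the worst-case delay $\mathrm{ARL}_1=\sup_\tau\mathbb E_{\tau,\mu}[T-\tau+1\mid T\ge\tau]$ [13]. Define

$$\mathrm{ARL}_0^*(H)=\sup_\pi\mathrm{ARL}_0(\pi,H),\qquad \mathrm{ARL}_1^*(\alpha;\mu)=\inf_{\pi,H}\{\mathrm{ARL}_1:\mathrm{ARL}_0\ge\alpha\}.$$

The infimum includes policies designed for the true $\mu$. In all limits, the graph and $N,a,C,\mu$ are fixed, and implied constants may depend on them.

## 4 Inflation as a Queueing Load

**Load.** In control, each step adds $(K-N)C$ to the unobserved statistics, while the observed increments have total mean $-NI_0$. We therefore define

$$c=\frac C{I_0},\qquad \lambda=\frac{(K-N)C}{NI_0}.$$

Suppose $m$ UAVs are held at $m$ locations and the others share the rest evenly. Each remaining healthy location has visit rate $r_m$ and drift $s_m$, where

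$$r_m=\frac{N-m}{K-m},\qquad s_m=(1-r_m)C-r_mI_0.$$

**False-alarm exponent.** Noise can keep $m$ statistics large and tie down $m$ UAVs, leaving too few to control the other locations. The exponents of these scenarios are

$$\theta_m=1-\frac{(N-m)(1-r_m)(c-r_m)}{m+(N-m)r_m^2},\qquad \theta^*=\min_{0\le m\le N}\theta_m. \tag{1}$$

For example, $\theta^*=\min\{1,K(1-\lambda)\}$ when $N=1$.

**Post-change rates.** Put $\kappa_k=a|\mu_k|-I_0$ and

$$I(\mu)=\operatorname{top}\big((\mu_k^2/2)_k\big),\qquad \kappa(\mu)=\operatorname{top}\big((\kappa_k)_k\big),\qquad v(\mu)=\operatorname{top}\big((\max\{\kappa_k,C\})_k\big).$$

These are the available information rate, the part of it recorded by the CUSUMs, and the greatest speed of $\Lambda$. If $\lambda<1$, then $C<I_0\le\kappa_k$ on $\mathcal B$, so $v(\mu)=\kappa(\mu)+(N-|\mathcal B|)_+C$.

## 5 Optimal Dispatch

### 5.1 The DRAINPUSH Policy

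Let $\lambda<1$ and let $H$ be large. Set

$$n=\lceil H^{1/9}\rceil,\quad L=n^4,\quad M=L^2,\quad \theta=(1-n^{-1/2})\theta^*,\quad \Phi(w)=\max_{q\in Q}\Big\{q\cdot w-\tfrac M2\|q\|^2\Big\}.$$

The function $\Phi$ is a smoothed version of the alarm statistic. Time is divided into blocks of $L$ steps, and $\Delta\Phi$ denotes the change of $\Phi(w_t)$ over a block.

**Allocation.** Let $\nu$ be an estimated shift with support $A$, where $|A|=m\le N$. If $m=N$, put $\rho(\nu)=\mathbf 1_A$. Otherwise let $F$ consist of the first $N-m$ locations outside $A$, and put

$$s(\nu)=\min\Big\{C,\ \frac1{N-m}\sum_{k\in A}\Big(\frac{\nu_k^2}{2\theta^*}-a|\nu_k|+I_0\Big)\Big\},\qquad \beta=\frac{s(\nu)-s_m}{C-s_m},$$

$$\rho(\nu)=\mathbf 1_A+(1-\beta)r_m\mathbf 1_{A^c}+\beta\mathbf 1_F. \tag{2}$$

Lemma 3(c) gives $(s_m)_+\le s(\nu)\le C$, so $\beta\in[0,1]$. The spare UAVs park on $F$ for a fraction $\beta$ of the time. This makes the healthy locations outside $A\cup F$ rise at rate $s(\nu)$.

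**Algorithm 1 (DRAINPUSH).** Start with a counter $j=0$. At the start of each block:

- **If $j>0$, drain.** If $\max_kw^k\ge M$, move to a top set of the current $w$ and stay there. Otherwise follow any base policy, such as a learned one. Decrease $j$ by one.
- **If $j=0$, push.**
  1. *Survey.* Visit each location $k$ in turn and compute the mean $\bar x_k$ of $n^3$ fresh samples.
  2. *Select.* Among locations with $|\bar x_k|\ge a/2$, let $A$ contain the $N$ with the largest $|\bar x_k|+3k/n$, or all of them if there are fewer. Put $\nu_k=\bar x_k\mathbb 1\{k\in A\}$.
  3. *Allocate.* Use visit frequencies $\rho(\nu)$ for the rest of the block (Lemma 1). Over these steps, compute $Z=\sum_t\sum_{k\in S_t}(\nu_kx_t^k-\nu_k^2/2)$.
  4. *Audit.* If $\theta\Delta\Phi>Z-2$, set $j=n$.

Thus pushing continues only while fresh evidence covers the rise in the statistic. Alarms come solely from the original rule $T$.

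### 5.2 Theoretical Properties

**Theorem 1 (False-Alarm Trichotomy).** *As $H\to\infty$:*

*(i) If $\lambda<1$, then $\log\mathrm{ARL}_0^*(H)\sim\theta^*H$, and DRAINPUSH attains this rate. Here $0<\theta^*\le1$, with $\theta^*=1$ exactly when $c\le1/(K-N+1)$.*

*(ii) If $\lambda=1$, then $\mathrm{ARL}_0^*(H)=\Theta(H^2)$.*

*(iii) If $\lambda>1$, then $\mathrm{ARL}_0^*(H)\sim H/(Ns_0)$. Moreover, $T\le\lceil H/(Ns_0)\rceil$ for every policy and every data sequence.*

The proof is in Appendix B.1. By part (iii), an overloaded detector rings by a fixed deadline whatever the UAVs observe. The next result gives the value of the optimization problem.

**Theorem 2 (Optimal Detection Delay).** *If $\lambda<1$, then as $\alpha\to\infty$,*

$$\mathrm{ARL}_1^*(\alpha;\mu)\sim\frac{\log\alpha}{J(\mu)},\qquad J(\mu)=\min\{I(\mu),\ \theta^*v(\mu)\}.$$

*DRAINPUSH, with thresholds not depending on $\mu$, attains this for every $\mu$. The optimal delay is $\Theta(\sqrt\alpha)$ if $\lambda=1$ and $\Theta(\alpha)$ if $\lambda>1$.*

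The proof is in Appendix B.2. Its upper bounds hold given any pre-change history, so the theorem also holds for Lorden's criterion [14].

We next consider *greedy sampling*, which takes $S_t$ to be a top set of $w_{t-1}$ on the complete graph. This is TRAS with $r=N$.

**Theorem 3 (Greedy Sampling).** *Let $\lambda<1$. Greedy sampling has $\log\mathrm{ARL}_0\sim\theta^*H$. If $m=|\mathcal B|<N$, it has $\mathbb E_{1,\mu}T\sim H/v_{\rm gr}$, where*

$$v_{\rm gr}=\kappa(\mu)+(N-m)(s_m)_+\le(1+N/K)\,\kappa(\mu).$$

*Its calibrated delay is therefore at least $(1-o(1))\log\alpha/(\theta^*v_{\rm gr})$. If also some $|\mu_k|>a$, then $\theta^*v_{\rm gr}<J(\mu)$.*

The proof is in Appendix B.3. The following consequences are proved in Appendix B.4.

**Corollary 1 (Dispatch Repairs Mistuning).** *Let $m=|\mathcal B|<N$ and $c\le N/K$, and suppose that*

$$\sum_{k\in\mathcal B}(|\mu_k|/a-1)^2\le c\,(N-m).$$

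*Then $J(\mu)\ge(1-N/K)I(\mu)$. If also $c\le1/(K-N+1)$, then $J(\mu)=I(\mu)$, which is the best rate over all sampling and stopping rules.*

This suggests the choice $C^U=N\mu_{\min}^2/(2K)$. For one anomaly of size $ya$, the corollary then applies up to $y=1+\sqrt{N(N-1)/K}$. Since $I/\kappa=y^2/(2y-1)$, the advantage over greedy sampling is unbounded when $\sqrt K\ll N\ll K$, even if greedy sampling uses its own best inflation.

**Corollary 2 (Healthy Locations Must Contribute).** *Let $\lambda<1$, $|\mathcal B|<N$, and $|\mu_k|>a$ for some $k$. Consider any family of policies and thresholds attaining Theorem 2. Under $\mathbb P_{1,\mu}$, the expected contribution of unaffected locations to $\Lambda_T$ is at least $(1-\theta^*\kappa(\mu)/J(\mu)-o(1))H$. The limiting fraction is positive.*

## 6 Numerical Illustration

Table 2 evaluates the formulas at the largest grid and fleet in [1]. The entries are limiting rates, not simulation results.

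**Table 2:** $K=900$, $N=30$, $a=1$, and one anomaly of size $2$, so that $I=2$ and $\kappa=1.5$. Larger rates mean shorter delays.

| $C^U$ | $\lambda$ | $\theta^*$ | Optimal rate $J$ | Greedy rate $\theta^*v_{\rm gr}$ |
|---|---|---|---|---|
| 0.001 | 0.058 | 1.000 | 1.53 | 1.50 |
| 0.01 | 0.580 | 0.996 | 1.78 | 1.49 |
| 1/60 | 0.967 | 0.971 | 1.93 | 1.46 |
| 0.017 | 0.986 | 0.420 | 0.84 | 0.63 |

The suggested value $1/60$ recovers 96% of the information rate, and a slightly larger value loses most of it. The load threshold is also close to settings used in practice. In [1], the $10\times10$ grid with two UAVs uses $C^U=0.01$, which gives $\lambda=0.98$.

## 7 Conclusion

With an inflated detector, dispatch determines both the data collected and part of the alarm statistic. Below load one, the optimal detection rate is the smaller of the information rate and the statistic's greatest speed multiplied by $\theta^*$. It does not depend on the mobility graph.

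**Limitations and future work.** The results are first-order, and the error terms of DRAINPUSH decay slowly, so we claim no gain at moderate targets such as $\mathrm{ARL}_0=370$. Neglect helps only when there are fewer anomalies than UAVs. We assume spatial independence, which [1] does not require. For $\lambda\ge1$, we determine only the order of the optimal delay.

## A Supporting Lemmas

We let all processes continue after an alarm. Unrolling the recursion gives

$$w_t^{k,\pm}=\max_{0\le t'\le t}\ \sum_{t'<i\le t}\xi_i^{k,\pm}. \tag{3}$$

**Lemma 1 (Routing; cf. [15]).** *Any two $N$-sets are joined by at most $NK$ moves of one UAV into an empty neighboring location. Hence any $\rho\in[0,1]^K$ with sum $N$ can be realized over $\ell$ steps with $\ell\rho_k+O(1)$ visits to each $k$. There is also a periodic "uniform tour" that observes every location with frequency exactly $N/K$.*

*Proof.* Join $k\in S\setminus S'$ to $k'\in S'\setminus S$ by a simple path. Move the UAV on the path nearest to $k'$ to $k'$, move the next one to the place the first started from, and continue. Fewer than $K$ moves replace $k$ by $k'$, and at most $N$ replacements are needed.

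To realize $\rho$, write it as a convex combination of indicators of $N$-sets and hold each set for its share of the time. For the tour, take a closed walk through all $N$-sets and insert stays until all occur equally often. □

These moves pass the reservation mask of [1] in any decoding order.

**Lemma 2 (Noiseless Approximation).** *Fix any policy, and work under $\mathbb P_{1,\mu}$, or under $\mathbb P_\infty$ with $\mu=0$. Define $\bar w_0=0$ and*

$$\bar w_t^k=\big(\bar w_{t-1}^k+z_t^k\kappa_k+(1-z_t^k)C\big)_+,\qquad \eta_t=2a\sum_k\max_{t'\le t}\Big|\sum_{i\le t'}z_i^k(x_i^k-\mu_k)\Big|.$$

*Then $|w_t^k-\bar w_t^k|\le\eta_t$. For every stopping time $\zeta$, $\mathbb E\eta_\zeta=O(\sqrt{\mathbb E\zeta})$, uniformly over policies.*

*Proof.* Replacing observations by their means changes each sum in (3) by at most $\eta_t$. After this replacement, the side with the sign of $\mu_k$ dominates and equals $\bar w^k$. The second claim is Doob's $L^2$ inequality. □

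We also use the following tail bound. For $k\in\mathcal B$, the post-change increments with the sign of $\mu_k$ have conditional mean at least $\min\{I_0,C\}$ and bounded variance. Chebyshev's inequality gives a constant $\gamma_1$ such that, for large $H$, any policy and any $t\ge\tau-1$,

$$\mathbb P_{\tau,\mu}(T>t+\gamma_1H\mid\text{history at }t)\le\tfrac12. \tag{4}$$

For $p\in\mathbb R_+^K$ and an $N$-set $S$, define

$$h(p,S)=\sum_{k\in S}(p_k^2-p_k)+c\sum_{k\notin S}p_k.$$

For any signs $\sigma_k$, the Gaussian moment generating function gives

$$\mathbb E_\infty\Big[\exp\Big(\sum_kp_k\xi_t^{k,\sigma_k}\Big)\,\Big|\,\text{past},S_t\Big]=e^{I_0h(p,S_t)}. \tag{5}$$

**Lemma 3 (The Exponent).** *Let $\lambda<1$. Then $0<\theta^*\le1$, and $\theta^*=1$ exactly when $c\le1/(K-N+1)$. Moreover:*

*(a) $h(\theta^*q,S)\le0$ for every $q\in Q$ and every top set $S$ of $q$.*

*(b) Some nonzero $q^*\in Q$ has $h(\theta^*q^*,S)\ge0$ for every $N$-set $S$.*

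*(c) For $0\le m<N$ and real $\nu_1,\dots,\nu_m$,*

$$\theta^*\Big[\sum_k(a|\nu_k|-I_0)+(N-m)(s_m)_+\Big]\le\sum_k\frac{\nu_k^2-(|\nu_k|-a\theta^*)^2}2.$$

*Proof.* Direct calculation gives

$$(N-m)s_m=r_mI_0[m-(1-\lambda)N],\qquad \theta_m=\frac{m-(N-m)s_m/I_0}{m+(N-m)r_m^2}. \tag{6}$$

The numerator equals $(1-r_m)m+r_m(1-\lambda)N>0$, and $\theta_N=1$. By (1), for $m<N$ we have $\theta_m<1$ exactly when $c>r_m$. The smallest such $r_m$ is $1/(K-N+1)$. This proves the first claims.

(a) Order $q$ decreasingly, with $S=[N]$. Since $h(\theta^*q,[N])$ is convex in $q$, it suffices to check the vertices of $\{1\ge q_1\ge\dots\ge q_K\ge0,\ \sum q_k\le N\}$. This polytope is a simplex cut by a half-space, so its vertices are of two kinds.

The first kind has $l\le N$ ones followed by zeros, and $h=l\theta^*(\theta^*-1)\le0$. The second has $m<N$ ones, then $l-m$ entries $r=(N-m)/(l-m)$, then zeros, where $N<l\le K$. Here $r\ge r_m$, and

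$$h/\theta^*=(\theta^*-1)\big(m+(N-m)r^2\big)+(N-m)(1-r)(c-r). \tag{7}$$

If $r\ge c$, both terms are nonpositive. On $[0,c]$, the expression is nonincreasing in $r$. Its value at $r_m$ is $(\theta^*-\theta_m)(m+(N-m)r_m^2)\le0$.

(b) Choose a minimizer $m$ in (1), taking $m=N$ if $\theta^*=1$. Then $r_m\le c$. Let $q^*$ have $m$ ones followed by $K-m$ entries $r_m$. Then $h(\theta^*q^*,[N])=0$, by (7) if $m<N$ and directly if $m=N$.

Write $h(p,S)=c\sum_kp_k-\sum_{k\in S}f(p_k)$ with $f(x)=x(1+c-x)$. Since

$$f(\theta^*)-f(\theta^*r_m)=\theta^*(1-r_m)\big(1+c-\theta^*(1+r_m)\big)\ge0,$$

the set $[N]$ minimizes $h(\theta^*q^*,\cdot)$.

(c) The left side minus the right side equals $\theta^*[mI_0(\theta^*-1)+(N-m)(s_m)_+]$. This is nonpositive if $s_m\le0$. Otherwise, use $m\theta^*\le m\theta_m\le m-(N-m)s_m/I_0$, which follows from (6). □

## B Proofs of the Main Results

### B.1 Proof and Lemmas of Theorem 1

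The maximizer $q(w)$ defining $\Phi(w)$ is the Euclidean projection of $w/M$ onto $Q$. It equals $\nabla\Phi(w)$ and is $1/M$-Lipschitz. The optimality conditions give

$$q_k(w)=\min\{1,(w^k-y)_+/M\}$$

for some $y\ge0$, with $y>0$ only if $\sum_kq_k=N$. For $w\ge0$, it follows that:

- $q_k(w)\le w^k/M$;
- every top set of $w$ is a top set of $q(w)$;
- $\max_kq_k(w)\ge1/K$ whenever $\max_kw^k\ge M$.

Also, $\operatorname{top}(w)-NM/2\le\Phi(w)\le\operatorname{top}(w)$.

For a block starting at $w$, put $q=q(w)$. With sums over the block, define

$$Y^{k,\pm}=\sum_t\xi_t^{k,\pm},\qquad Y^k=\max_\pm Y^{k,\pm},\qquad U_k=\sum_t\max_\pm|\xi_t^{k,\pm}|,\qquad U=\sum_kU_k.$$

Both $\Phi$ and $\Lambda$ move by at most $U$ within the block. Gaussian moments give $\mathbb E_\infty e^{2U}\le e^{\gamma_0L}$ for a constant $\gamma_0$. Expectations concerning one block are conditional on the history at its start.

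**Lemma 4 (Reflection Is Negligible).** *$\Delta\Phi\le q\cdot Y+5U^2/M$.*

*Proof.* Smoothness gives $\Delta\Phi\le q\cdot\Delta w+U^2/(2M)$. By (3), the final value of $w^k$ is at most $\max\{w^k+Y^k,U_k\}$. If $w^k\ge2U_k$, then $\Delta w^k\le Y^k$. Otherwise $q_k\le2U_k/M$ and $\Delta w^k-Y^k\le2U_k$. Summing gives $q\cdot\Delta w\le q\cdot Y+4U^2/M$. □

**Lemma 5 (Draining).** *Suppose a block starts with $\max_kw^k\ge M$. Suppose that, at all but $NK$ steps, $S_t$ is a top set of some earlier value of $w$ in the block, possibly the starting value. Then $\mathbb E_\infty e^{\theta\Delta\Phi}\le e^{-\gamma n^{7/2}}$ for a constant $\gamma>0$ and all large $H$.*

*Proof.* Let $E=\{U\le(\gamma_0+1)L\}$. The complement contributes at most $\mathbb E_\infty e^{2U-(\gamma_0+1)L}\le e^{-L}$.

On $E$, Lemma 4 gives $\Delta\Phi\le q\cdot Y+O(1)$. Each nonexceptional $S_t$ is a top set of some $q'\in Q$ with $\|q'-q\|\le U/M=O(1/L)$. By Lemma 3(a),

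$$h(\theta q,S_t)=\frac\theta{\theta^*}h(\theta^*q,S_t)-\theta(\theta^*-\theta)\sum_{k\in S_t}q_k^2\le-\frac{\theta(\theta^*-\theta)}{K^2}+O(1/L).$$

By (5), for each sign vector $\sigma$, the variable $\exp\{\theta\sum_kq_kY^{k,\sigma_k}-I_0\sum_th(\theta q,S_t)\}$ has mean one. Summing over the $2^K$ sign vectors gives

$$\mathbb E_\infty[e^{\theta\Delta\Phi};E]\le\exp\{-I_0\theta(\theta^*-\theta)L/K^2+O(1)\}.$$

Finally, $(\theta^*-\theta)L=\theta^*n^{7/2}$. □

*Proof of Theorem 1.*

**Step 1: DRAINPUSH attains $\theta^*$.** Let $\Phi_i$ and $j_i$ be the values after block $i$. Put $g=n^{13/4}$ and $V_i=e^{\theta\Phi_i-gj_i}$. For large $H$, there are three cases.

- In a push block, $e^Z$ has mean one given the survey. Splitting on the audit gives $\mathbb E_\infty V_{i+1}\le(e^{-2}+e^{\gamma_0L-gn})V_i\le V_i/2$.
- In a drain block with $\max w\ge M$, Lemma 5 gives $\mathbb E_\infty V_{i+1}\le e^{g-\gamma n^{7/2}}V_i\le V_i/2$.
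- In any other drain block, $\mathbb E_\infty V_{i+1}\le R:=e^{NM+\gamma_0L}$.

Since $V_0=1$, the unconditional mean of each $V_i$ is at most $2R$. Throughout block $i+1$, we have $\Lambda\le\Phi_i+NM/2+U$. By Markov's inequality, $\Lambda$ reaches $H$ in that block with probability at most

$$\varepsilon_H=2R\,e^{-\theta H+gn+NM/2+\gamma_0L}=e^{-\theta^*H+o(H)}.$$

A union bound over $\lfloor1/(2\varepsilon_H)\rfloor$ blocks gives $\mathrm{ARL}_0\ge e^{\theta^*H-o(H)}$.

**Step 2: No policy exceeds $\theta^*$.** Let $p=\theta^*q^*$, with $q^*$ from Lemma 3(b). Start from any history, and let $G_t$ be the sum of $\sum_kp_k\xi^{k,+}$ over the next $t$ steps. By (3), $\theta^*\Lambda\ge G_t$ at the end of these steps.

Let $\mathbb P'$ give the new observations mean vector $ap$, and let $Z'_t$ be its log-likelihood ratio against $\mathbb P_\infty$. Then

$$G_t=Z'_t+I_0\sum_{i\le t}h(p,S_i)\ge Z'_t.$$

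Under $\mathbb P'$, the increments of $G$ are conditionally Gaussian, with bounded variance and mean $I_0[\sum_{k\in S}p_k^2+h(p,S)]$. This mean is positive for every $S$, because $h\ge0$, and $h=c\sum_kp_k>0$ if $p$ vanishes on $S$.

Hence, with $\mathbb P'$-probability at least $1/2$, $G$ reaches $\theta^*H$ within $O(H)$ steps with no increment above $\log H$. At the crossing, $Z'\le\theta^*H+\log H$. Changing measure shows that every such window contains an alarm with conditional $\mathbb P_\infty$-probability at least $e^{-\theta^*H}/(2H)$. Thus $\mathrm{ARL}_0^*(H)=O(H^2e^{\theta^*H})$. With Step 1 and Lemma 3, this proves (i).

**Step 3: Upper bounds for $\lambda\ge1$.** At every step, $\frac12\sum_k(\xi_t^{k,+}+\xi_t^{k,-})=Ks_0$. Therefore

$$\Lambda_t\ge\frac NK\sum_kw_t^k\ge Ns_0t,$$

which gives the deadline in (iii).

If $\lambda=1$, the variables $\sum_k\xi_t^{k,+}$ are independent $\mathcal N(0,Na^2)$ under any policy. Their sum over $\lceil H^2\rceil$ steps exceeds $KH/N$ with probability bounded away from zero, and this forces an alarm. So $\mathrm{ARL}_0^*(H)=O(H^2)$.

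**Step 4: Lower bounds for $\lambda\ge1$.** In control, the uniform tour has $\bar w_t^k\le s_0t+O(1)$. Lemma 2 at time $T$ gives

$$H\le Ns_0\mathbb E_\infty T+O\big(1+\sqrt{\mathbb E_\infty T}\big).$$

Since $s_0=0$ when $\lambda=1$, this yields both remaining bounds. □

### B.2 Proof and Lemmas of Theorem 2

Let $\lambda<1$, and write $I=I(\mu)$ and $u=J(\mu)/\theta^*$. Let $A^\circ$ contain the $m=\min\{N,|\mathcal B|\}$ largest locations in the lexicographic order of $(|\mu_k|,k)$. Put

$$\mu^\circ=\mu\mathbf 1_{A^\circ},\qquad \rho^\circ=\rho(\mu^\circ),\qquad d_k=\rho_k^\circ\kappa_k+(1-\rho_k^\circ)C.$$

We first check that $\operatorname{top}(d)=u$. If $m=N$, then $\operatorname{top}(d)=\kappa(\mu)=v(\mu)\le I$, so the claim holds. If $m<N$, then $d_k=\kappa_k>C$ on $\mathcal B$. By (2), the other drifts are at most $s(\mu^\circ)\in[0,C]$, with equality at $K-N\ge N-m$ locations. Hence

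$$\operatorname{top}(d)=\kappa(\mu)+(N-m)s(\mu^\circ)=\min\{v(\mu),I/\theta^*\}=u.$$

**Lemma 6 (Pushing).** *Let $\sigma_k$ be the sign of $\mu_k$, taken as $+$ if $\mu_k=0$. Given any history, a push block lying after the change has the following properties with probability $1-O(e^{-n/2})$: it passes the audit, and $Y^{k,\sigma_k}=Ld_k+O(n^3)$ for all $k$.*

*Proof.* Gaussian tail bounds show that the following hold with the stated probability:

- $|\bar x_k-\mu_k|\le1/n$ for all $k$;
- for each $k$, the sums of $z_t^k(x_t^k-\mu_k)$ during the survey and after it have absolute value at most $n^3$;
- $U=O(L)$.

For large $n$, the first property gives $A=A^\circ$. In particular, the term $3k/n$ breaks ties the same way in every block. For fixed support, $\rho$ is locally Lipschitz, so $\rho(\nu)=\rho^\circ+O(1/n)$. The survey lasts $O(n^3)$ steps, and therefore location $k$ receives $L\rho_k^\circ+O(n^3)$ visits.

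It follows that both $Y^{k,\sigma_k}$ and $Y^k$ equal $Ld_k+O(n^3)$, and that $Z=LI+O(n^3)$. Lemma 4 and $\theta^*u\le I$ give

$$\theta\Delta\Phi\le\theta Lu+O(n^3)\le LI-n^{7/2}I+O(n^3).$$

This is less than $Z-2$ for large $n$. □

*Proof of Theorem 2.*

**Step 1: Achievability for $\lambda<1$.** From any history at a time $t\ge\tau-1$, a push block begins within $(n+1)L$ steps. By Lemma 6, the next $b$ push blocks all have the stated properties with probability $1-O(be^{-n/2})$. They are then consecutive, and (3) gives $\Lambda\ge b(Lu-O(n^3))$ at their end.

Thus some $b=(1+O(1/n))H/(Lu)$ forces an alarm. Since $nL=o(H)$, an alarm occurs within $(1+o(1))H/u$ steps with probability $1-o(1)$, uniformly over histories. Repeating over successive windows gives $\mathrm{ARL}_1\le(1+o(1))H/u$.

By Theorem 1, a threshold $H\sim\log\alpha/\theta^*$ meets the false-alarm constraint. The resulting delay is at most $(1+o(1))\log\alpha/J(\mu)$.

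**Step 2: The speed bound.** For any load and policy, Lemma 2 gives $\Lambda_t\le v(\mu)t+N\eta_t$ under $\mathbb P_{1,\mu}$. Taking expectations at $T$ yields

$$\mathbb E_{1,\mu}T\ge H/v(\mu)-O(\sqrt H). \tag{8}$$

If $\lambda<1$, Theorem 1 forces $H\ge(1-o(1))\log\alpha/\theta^*$. The delay is therefore at least $(1-o(1))\log\alpha/(\theta^*v(\mu))$.

**Step 3: The information bound.** This step applies to any policy and any stopping rule with $\mathbb E_\infty T\ge\alpha$. Fix $\epsilon\in(0,1)$ and put $b=\lfloor(1-\epsilon)\log\alpha/I\rfloor$. Some $\tau$ with $\mathbb P_\infty(T\ge\tau)>0$ satisfies

$$\mathbb P_\infty(T<\tau+b\mid T\ge\tau)\le2b/\alpha,$$

since otherwise $\mathbb E_\infty T\le\alpha/2$.

Let $Z''$ be the log-likelihood ratio of the observations at times $\tau,\dots,\tau+b-1$. Under $\mathbb P_{\tau,\mu}$, it is at most $bI$ plus a martingale term of variance at most $2bI$. Hence

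$$\mathbb P_{\tau,\mu}(T<\tau+b\mid T\ge\tau)\le2b\alpha^{-\epsilon/2}+\mathbb P_{\tau,\mu}\big(Z''>(1-\tfrac\epsilon2)\log\alpha\mid T\ge\tau\big)\to0.$$

So $\mathrm{ARL}_1\ge(1-o(1))\log\alpha/I$. This completes the case $\lambda<1$.

**Step 4: The cases $\lambda\ge1$.** By (4) and (8), every policy has $\mathrm{ARL}_1=\Theta(H)$, with constants independent of the policy. By Theorem 1, the smallest feasible threshold has order $\sqrt\alpha$ if $\lambda=1$ and order $\alpha$ if $\lambda>1$. □

### B.3 Proof of Theorem 3

**False alarms.** Lemma 5 applies to every greedy block that starts with $\max w\ge M$. Step 1 of Appendix B.1 therefore applies with $j\equiv0$ and no push blocks. Step 2 there gives the matching upper bound.

**Delay.** Let $s=(s_m)_+<C$ and $b=\lceil2H/v_{\rm gr}\rceil$. We work on the event $\eta_b\le H^{2/3}$, whose probability tends to one, and consider $t\le b$.

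For $k\notin\mathcal B$, put $y_t^k=(\bar w_t^k-st)_+$. Then

$$y_t^k\le\big(y_{t-1}^k+C-s-(C+I_0)z_t^k\big)_+.$$

Greedy sampling observes at least $N-m$ unaffected locations, and these have the largest unaffected statistics. By Lemma 2,

$$\sum_{k\notin\mathcal B}z_t^ky_{t-1}^k\ge r_m\sum_{k\notin\mathcal B}y_{t-1}^k-2NH^{2/3}.$$

Square the first inequality and sum over $k\notin\mathcal B$. Since $C-s-(C+I_0)r_m=s_m-s\le0$, the quantity $\sum_k(y_t^k)^2$ grows by at most $O(H^{2/3})$ per step. Hence $w_t^k\le st+O(H^{5/6})$ off $\mathcal B$.

On $\mathcal B$, we have $\bar w_t^k\ge Ct$. All affected locations are therefore observed at every step after time $O(H^{5/6})$, and their statistics equal $\kappa_kt+O(H^{5/6})$. From that time on, exactly $N-m$ UAVs serve the unaffected locations. The unaffected statistics are nonnegative and sum to at least $(K-m)s_mt-O(H^{5/6})$, so their $N-m$ largest values sum to $(N-m)st+O(H^{5/6})$.

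Thus $\Lambda_t=v_{\rm gr}t+O(H^{5/6})$, and $T/H\to1/v_{\rm gr}$ in probability. The tail bound (4) gives convergence of the mean.

**Comparison.** By (6), $(N-m)(s_m)_+\le r_mmI_0\le(N/K)\kappa(\mu)$. Since $s<C$, we have $v_{\rm gr}<v(\mu)$. If some $|\mu_k|>a$, Lemma 3(c) also gives $\theta^*v_{\rm gr}<I(\mu)$. Together these give $\theta^*v_{\rm gr}<J(\mu)$. □

### B.4 Proofs of the Corollaries

*Proof of Corollary 1.* If $c\le N/K$, then $\lambda\le1-N/K$ and $\theta_0\ge1$. For $1\le l\le N$,

$$c-r_l\le\frac{l(K-N)}{K(K-l)}\le\frac lK,$$

so (1) gives $\theta_l\ge1-N/K$. Next,

$$v(\mu)-I(\mu)=I_0\Big[c(N-m)-\sum_{k\in\mathcal B}(|\mu_k|/a-1)^2\Big]\ge0.$$

Hence $J(\mu)\ge\theta^*I(\mu)\ge(1-N/K)I(\mu)$. If $c\le1/(K-N+1)$, then $\theta^*=1$ and $J(\mu)=I(\mu)$. By Step 3 of Appendix B.2, no stopping rule has a better rate. □

*Proof of Corollary 2.* On $\mathcal B$, we have $\bar w_t^k\le\kappa_kt$. Lemma 2 gives

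$$\mathbb E_{1,\mu}\sum_{k\in\mathcal B}w_T^k\le\kappa(\mu)\mathbb E_{1,\mu}T+O\big(\sqrt{\mathbb E_{1,\mu}T}\big).$$

For an optimal family, Theorems 1 and 2 give $\mathbb E_{1,\mu}T\le(1+o(1))\theta^*H/J(\mu)$. Subtracting from $\Lambda_T\ge H$ proves the bound. The limiting fraction is positive because both $v(\mu)$ and $I(\mu)$ exceed $\kappa(\mu)$. □
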